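# The Computational Price of Learning Task Weights in Conic Multi-Task Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple Kernel Learning, Multi-task Learning, Support Vector Machines, Hidden Convexity, Hardness of Approximation

## Abstract

Conic Multi-task Learning (MTL) learns task weights together with a shared kernel. The resulting problem is not jointly convex, and it has been trained by block-coordinate descent with no guarantee on solution quality. We ask when it can be solved globally. For the hinge loss and $L_s$-norm kernel weights, the answer changes at exactly $s=3/2$. If $s\ge 3/2$, a change of variables makes the problem convex. If $s<3/2$, it is NP-hard to approximate within some constant factor, and the best achievable factor is $1+\Theta((3/2-s)^3)$ near the threshold. For $s=1$, the approximation threshold is exactly $729/704$, and we give a jointly convex model that attains it for every convex set of kernel weights. The analysis also covers Pareto-Path MTL with any exponent $p\in(0,1)$, whose tractable region is $p+s\ge2$. The tight lower bound rests on a result of independent interest: it is NP-hard to tell whether some mixture of given nonnegative vectors makes Markov's inequality tight, or every mixture rarely exceeds its mean.

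## 1 Introduction

A common approach to Multi-task Learning (MTL) [3] lets several tasks share one kernel [4], which is learned by Multiple Kernel Learning (MKL) [5]. Suppose that task $t=1,\dots,T$ has samples $(\boldsymbol x_t^i,y_t^i)$, $i=1,\dots,N$, and that kernels $k_1,\dots,k_M$ with feature maps $\phi_m$ are given. For kernel weights $\boldsymbol\theta\succeq\boldsymbol0$, the objective of task $t$ and its optimal value are

$$f_t(\boldsymbol w_t,\boldsymbol\theta)\triangleq\tfrac12\|\boldsymbol w_t\|_{\boldsymbol\theta}^2+C\sum_{i=1}^N l\big(z_t^i(\boldsymbol w_t)\big),\qquad J_t(\boldsymbol\theta)\triangleq\min_{\boldsymbol w_t}f_t(\boldsymbol w_t,\boldsymbol\theta).$$

Here $\|\boldsymbol w_t\|_{\boldsymbol\theta}^2\triangleq\sum_m\|\boldsymbol w_t^m\|^2/\theta_m$, with $0/0=0$, and $z_t^i(\boldsymbol w_t)\triangleq y_t^i\sum_m\langle\boldsymbol w_t^m,\phi_m(\boldsymbol x_t^i)\rangle$. A *loss* is a convex function $l:\mathbb R\to[0,\infty)$ with $l(0)>0$. The main example is the hinge loss $(1-z)_+$ of the Support Vector Machine (SVM).

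Minimizing $\sum_tJ_t$ over a convex set $\Omega$ is a convex problem. Li, Georgiopoulos and Anagnostopoulos [1] proposed to learn weights $\lambda_t$ for the tasks as well. Their *Conic MTL* model is

$$\min_{\boldsymbol w,\ \boldsymbol\lambda,\ \boldsymbol\theta\in\Omega}\ \sum_{t=1}^T\lambda_tf_t(\boldsymbol w_t,\boldsymbol\theta)\quad\text{s.t.}\quad\sum_{t=1}^T\frac{c_t}{\lambda_t}\le a,\quad\boldsymbol1\preceq\boldsymbol\lambda\preceq r_\lambda\boldsymbol1,\tag{1}$$

where $c_t>0$, $r_\lambda>1$ and $a>\sum_tc_t/r_\lambda$. (We close their strict constraints, and place the sum over kernels inside the loss, as their derivation and algorithm do.) In [2], the same authors studied *Pareto-Path MTL*,

$$\min_{\boldsymbol\theta\in\Omega}\ \Big(\sum_{t=1}^TJ_t(\boldsymbol\theta)^p\Big)^{1/p},\tag{2}$$

and reported better accuracy for $p<1$ than for $p=1$. Both papers use

$$\Omega=\Omega_s\triangleq\{\boldsymbol\theta\succeq\boldsymbol0:\|\boldsymbol\theta\|_s\le1\},\qquad s\ge1.$$

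The two models are closely related. If $c_t=1$ and the box constraint is inactive, the Cauchy–Schwarz inequality reduces Problem (1) to Problem (2) with $p=1/2$.

It was observed in [1] that Problem (1) is convex in $(\boldsymbol w,\boldsymbol\theta)$ and, separately, in $\boldsymbol\lambda$. In [2], the whole range $p<1$ was treated as non-convex, and convergence of a coordinate method was established. To our knowledge, no global guarantee and no hardness result is known for either problem. This raises a natural question: *what does learning the task weights cost computationally?*

Several works treat neighboring problems. Udell and Boyd [6] showed that optimizing sums of sigmoidal functions is NP-hard, and used envelopes to bound the optimum. Cheng et al. [7] gave additive approximation schemes for stable functions of bounded linear forms on the simplex. Barman, Fawzi and Fermé [8] found tight ratios for concave coverage, where the difficulty comes from integrality. None of these results determines when Problem (1) is tractable, or how well it can be approximated.

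Section 2 locates the boundary of tractability for both problems and quantifies the hardness beyond it. Section 3 gives a convex model with the best possible guarantee, and shows that a slight change of the loss removes the hardness. Section 4 concludes. All proofs are in the Supplementary Material.

Vectors are in boldface, and their powers and inequalities are component-wise. Throughout, $0<p<1$. In complexity statements, all exponents are fixed rationals, while the kernel matrices, $C$, $c_t$, $a$ and $r_\lambda$ form the rational input. A $\Gamma$-approximation is a feasible point whose objective is at most $\Gamma$ times the optimum.

## 2 Tractability Threshold

In this section $\Omega=\Omega_s$. Our first result shows that, for large $s$, the non-convexity is due only to the parametrization.

**Theorem 1.** *Let $l$ be any loss. If $p+s\ge2$, then each $J_t^p$ is a convex function of $\boldsymbol\eta\triangleq\boldsymbol\theta^s$, so that Problem (2) reduces to convex minimization over a simplex.*

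*If $s\ge3/2$, then Problem (1), with $\boldsymbol w$ minimized out, is jointly convex in $\boldsymbol\eta$ and $\boldsymbol\nu\triangleq\boldsymbol\lambda^{-1}$. Moreover, any feasible point with $\boldsymbol\theta\succ\boldsymbol0$ that is optimal in each of the blocks $\boldsymbol w,\boldsymbol\lambda,\boldsymbol\theta$ separately is globally optimal.*

To describe the remaining range, define

$$\psi(x)\triangleq\max_{0\le\tau\le1}\Big(\tau-\frac{\tau^2x}2\Big)=\begin{cases}1-x/2&0\le x\le1\\ 1/(2x)&x\ge1,\end{cases}\qquad g(u)\triangleq\psi(u^{1/s})^p.$$

The function $\psi$ is the optimal value of an SVM with one sample. Let $\hat g$ be the largest convex minorant of $g$ on $[0,\infty)$, and let

$$\Gamma_{p,s}\triangleq\max_{u\ge0}\big(g(u)/\hat g(u)\big)^{1/p}.$$

We will see that $\Gamma_{p,s}=1$ exactly when $p+s\ge2$.

**Theorems 2–4 concern the hinge loss. Each holds for Problem (2) and, with $p=1/2$, for Problem (1).**

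**Theorem 2.** *A $(1+\delta)\Gamma_{p,s}$-approximation can be computed in time polynomial in the input size and $\log(1/\delta)$.*

**Theorem 3.** *If $p+s<2$, there is a constant $\gamma_{p,s}>1$ such that computing a $\gamma_{p,s}$-approximation is NP-hard. For fixed $p$ and $s\uparrow2-p$, both $\gamma_{p,s}-1$ and $\Gamma_{p,s}-1$ are $\Theta\big((2-p-s)^3\big)$.*

Thus, unless P = NP, no other reformulation can enlarge the tractable region of Theorem 1. For instance, the experiments of [2] use $s=1.1$, for which the boundary lies at $p=0.9$. For $L_1$-norm MKL, the upper and lower bounds meet.

**Theorem 4.** *Let $s=1$ and $S\triangleq(1+p)^{1+1/p}$. Then*

$$\Gamma_{p,1}=\frac S4\left(\frac{(1-p)S}{S-4p}\right)^{(1-p)/p},$$

*and computing a $\Gamma$-approximation is NP-hard for every constant $1\le\Gamma<\Gamma_{p,1}$. In particular, the approximation threshold of Conic MTL is $\Gamma_{1/2,1}=729/704$.*

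The hard instances have normalized kernels and two samples per task, while $T$ and $M$ grow.

We close this section with the result behind Theorem 4. By Markov's inequality, at most a fraction $\mu$ of the entries of a nonnegative vector with average $1$ can reach $1/\mu$.

**Theorem 5.** *Fix rationals $\mu,\epsilon\in(0,1)$. Given a nonnegative rational matrix $\boldsymbol A$ whose columns all have average $1$, it is NP-hard to distinguish between the following cases.*

- *YES: for some probability vector $\boldsymbol\theta$, a fraction $\mu$ of the entries of $\boldsymbol{A\theta}$ equal $1/\mu$, and the others equal $0$.*
- *NO: for every probability vector $\boldsymbol\theta$, at most a fraction $\epsilon$ of the entries of $\boldsymbol{A\theta}$ exceed $1+\epsilon$.*

The difficulty is that the simplex imposes only one budget, so $\boldsymbol\theta$ may concentrate on an arbitrarily small part of a reduction. We therefore test $\boldsymbol\theta$ at all levels of a binary tree. The layering is inspired by the multilayered PCP of [9], and the random functions on labels by Feige's partition systems [10]. The comparison of siblings adapts the proof of the Hewitt–Savage zero–one law [11].

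## 3 A Convex MTL Model

Theorem 2 uses the ellipsoid method and is specific to $\Omega_s$. In this section, we give an explicit model for any convex $\Omega$ of nonnegative kernel weights. Each task receives its own margin $\rho_t>0$, and we define

$$H_t(\boldsymbol w_t,\rho_t,\boldsymbol\theta)\triangleq\frac{\big(1+\frac{27}{32}\|\boldsymbol w_t\|_{\boldsymbol\theta}^2\big)^2}{4\rho_t}+C\sum_{i=1}^N\rho_t\,l\Big(\frac{z_t^i(\boldsymbol w_t)}{\rho_t}\Big).$$

The proposed model is

$$\inf_{\boldsymbol w,\ \boldsymbol\rho\succ\boldsymbol0,\ \boldsymbol\nu,\ \boldsymbol\theta\in\Omega}\ \sum_{t=1}^T\frac{H_t^2}{\nu_t}\quad\text{s.t.}\quad\sum_{t=1}^Tc_t\nu_t\le a,\quad r_\lambda^{-1}\boldsymbol1\preceq\boldsymbol\nu\preceq\boldsymbol1.\tag{3}$$

**Theorem 6.** *For every loss and every convex $\Omega$, Problem (3) is jointly convex, and its value is at most that of Problem (1). The map $(\boldsymbol w_t,\rho_t,\nu_t,\boldsymbol\theta)\mapsto(\boldsymbol w_t/\rho_t,1/\nu_t,\boldsymbol\theta)$ sends feasible points of (3) to feasible points of (1), and increases the objective by a factor of at most $729/704$.*

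Solving (3) therefore gives a solution of (1) within $3.6\%$ of the optimum. By Theorem 4, no polynomial-time method has a better constant, unless P = NP.

A learned margin appears in the $\nu$-SVM [12], and related scale calibration is used in regression [13, 14]. Those models are convex by design. Here, the margin serves to approximate a given NP-hard objective.

### 3.1 Changing the Loss

For a hard-margin SVM, $1/J_t$ is proportional to the squared margin, which is well known to be concave in $\boldsymbol\theta$. Every positive power of $J_t$ is then convex. This suggests that the hardness comes from the linear part of the hinge loss. The next theorem determines how much curvature removes it.

**Theorem 7.** *Let $l(z)=(1-z)_+^q/q$ with $q>1$. If $q\ge4/(3+p)$, then each $J_t^p$ is convex in $\boldsymbol\theta$. If $q<4/(3+p)$, then Problem (2) over $\Omega_1$ is NP-hard to approximate within some constant factor.*

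*Likewise, if $q\ge8/7$, then Problem (1), with $\boldsymbol w$ minimized out, is convex in $(\boldsymbol\theta,\boldsymbol\nu)$ for every convex $\Omega$. If $q<8/7$, it is NP-hard to approximate over $\Omega_1$ within some constant factor.*

## 4 Conclusions

Assuming P ≠ NP, Conic MTL with the hinge loss is tractable exactly when $s\ge3/2$, and Pareto-Path MTL exactly when $p+s\ge2$. Beyond this boundary, the unavoidable error grows cubically at first. At $s=1$, the threshold for Conic MTL is $729/704$, and a single convex program attains it.

For $1<s<2-p$, we have not determined the exact constant. Our results concern the training objective in the worst case, and the predictive accuracy of Problem (3) remains to be studied experimentally.

## Supplementary Material

We begin with three lemmas. Theorem 5 is proved before Theorems 4 and 3, which depend on it.

### A.1 Preliminary Lemmas

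By its definition, $J_t$ is positive, non-increasing in each $\theta_m$, and satisfies

$$J_t(\tau\boldsymbol\theta)\le J_t(\boldsymbol\theta)/\tau,\qquad0<\tau\le1.\tag{4}$$

Let $D_l(\tau)\triangleq\inf_z(l(z)+\tau z)$, which is concave with $D_l(0)\ge0$. Let $\boldsymbol Q_t^m$ have entries $y_t^iy_t^jk_m(\boldsymbol x_t^i,\boldsymbol x_t^j)$. Fenchel duality gives

$$J_t(\boldsymbol\theta)=\max_{\boldsymbol\alpha}\ C\sum_iD_l(\alpha_i/C)-\frac12\sum_m\theta_m\,\boldsymbol\alpha^\top\boldsymbol Q_t^m\boldsymbol\alpha.\tag{5}$$

**Lemma 1.** *For every $t$ and $\boldsymbol\theta_0\succeq\boldsymbol0$, there exist $b>0$ and $\boldsymbol\beta\succeq\boldsymbol0$ such that $J_t(\boldsymbol\theta)\ge b\,\psi(\boldsymbol\beta^\top\boldsymbol\theta)$ for all $\boldsymbol\theta\succeq\boldsymbol0$, with equality at $\boldsymbol\theta_0$.*

*Proof.* Let $\boldsymbol\alpha$ attain (5) at $\boldsymbol\theta_0$. Put $b=C\sum_iD_l(\alpha_i/C)\ge J_t(\boldsymbol\theta_0)>0$ and $\beta_m=\boldsymbol\alpha^\top\boldsymbol Q_t^m\boldsymbol\alpha/b$. For $\tau\in[0,1]$, concavity shows that the dual objective at $\tau\boldsymbol\alpha$ is at least $b(\tau-\tau^2\boldsymbol\beta^\top\boldsymbol\theta/2)$. Maximizing over $\tau$ gives the inequality. At $\boldsymbol\theta_0$, the choice $\tau=1$ already gives $J_t(\boldsymbol\theta_0)$. ∎

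**Lemma 2.** *If $p+s\ge2$, then $g$ is convex. Otherwise, there exists $\kappa>0$ such that*

$$\chi(u)\triangleq g(u)+\kappa u-\min_{v\ge0}\big(g(v)+\kappa v\big)$$

*has exactly two zeros $u_-<1\le u_+$, with $u_->0$ if $s>1$. In this case, $\hat g=g-\chi$ on $[u_-,u_+]$ and $\hat g=g$ elsewhere.*

*Proof.* The function $g$ decreases to $0$ and is continuously differentiable on $(0,\infty)$. For $u\ge1$ it equals $2^{-p}u^{-p/s}$, which is strictly convex. For $0<u<1$ and $x=u^{1/s}$,

$$g'(u)=-\frac p{2s}\Big(1-\frac x2\Big)^{p-1}x^{1-s},\qquad g''(u)=|g'(u)|\,\frac{(s-p)(x_0-x)}{su(2-x)},\tag{6}$$

where $x_0\triangleq2(s-1)/(s-p)$. Since $x_0\ge1$ exactly when $p+s\ge2$, the first claim follows.

Otherwise, let $u_0\triangleq x_0^s<1$. Then $g$ is strictly convex on $[0,u_0]$ and strictly concave on $[u_0,1]$. The minimum of $g(u)+\kappa u$ over $[0,u_0]$ stays in $[g(u_0),1]$. Its minimum over $[1,\infty)$ increases from $0$ to $\infty$ with $\kappa$. By continuity, the two agree for some $\kappa$. Each is attained at a single point, and no minimizer lies in $(u_0,1)$. If $s>1$, then $g'(0+)=-\infty$, so $u_->0$. Finally, replacing $g$ by its chord on $[u_-,u_+]$ gives a convex minorant, and no convex minorant can exceed that chord. ∎

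**Lemma 3.** *For every nonnegative rational $T\times M$ matrix $\boldsymbol B$, one can construct an instance with $N=2$ and normalized kernels such that*

$$J_t(\boldsymbol\theta)=2C\,\psi_l\big((\boldsymbol{B\theta})_t\big),\qquad\psi_l(x)\triangleq\max_\tau\big(D_l(\tau)-\tau^2x/2\big).$$

*For the hinge loss, $\psi_l=\psi$.*

*Furthermore, let $R>1$, $c_t=1$, $a=T/R$ and $r_\lambda=R^2$. For fixed $\boldsymbol\theta$, the optimum of Problem (1) is at least $(\sum_t\sqrt{J_t})^2/a$, with equality if $\max_tJ_t\le R^2\min_tJ_t$.*

*Proof.* Take $C\ge\max_{t,m}B_{tm}$. Give each task two points of its own, labeled $\pm1$. Their $m$-th kernel matrix has diagonal entries $1$ and off-diagonal entries $1-B_{tm}/C$. The objective in (5) is concave and symmetric in $\alpha_1,\alpha_2$, so we may take $\alpha_1=\alpha_2=C\tau$. This gives the formula. For the hinge loss, $D_l(\tau)=\tau$ on $[0,1]$ and $D_l=-\infty$ elsewhere.

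The lower bound is the Cauchy–Schwarz inequality. It is attained by $\lambda_t=R\sum_j\sqrt{J_j}/(T\sqrt{J_t})$, which lies in $[1,R^2]$ under the stated condition. ∎

In each reduction below, the entries of $\boldsymbol{B\theta}$ at the YES witness are bounded by a constant, so a constant $R$ suffices. Hence every gap that we prove for Problem (2) with $p=1/2$ also holds for Problem (1).

### A.2 Proof of Theorem 1

For $\boldsymbol\beta\succeq\boldsymbol0$, the function $U_{\boldsymbol\beta}(\boldsymbol\eta)\triangleq(\sum_m\beta_m\eta_m^{1/s})^s$ is concave, being a multiple of a weighted power mean of order $1/s\le1$. By Lemma 1, $J_t(\boldsymbol\eta^{1/s})^p$ is a pointwise supremum of functions $b^pg(U_{\boldsymbol\beta}(\boldsymbol\eta))$. If $p+s\ge2$, then $g$ is convex and decreasing. These functions are then convex, and so is their supremum.

For $s\ge3/2$, each $\sqrt{J_t}$ is thus nonnegative and convex in $\boldsymbol\eta$. The map $(y,\nu)\mapsto y^2/\nu$ is convex, and increasing in $y\ge0$. Therefore $F(\boldsymbol\eta,\boldsymbol\nu)\triangleq\sum_tJ_t(\boldsymbol\eta^{1/s})/\nu_t$ is convex. The constraints are linear in $(\boldsymbol\eta,\boldsymbol\nu)$.

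At a block-wise optimal point with $\boldsymbol\theta\succ\boldsymbol0$, freeze $\boldsymbol w$ and let $\tilde F\triangleq\sum_tf_t(\boldsymbol w_t,\boldsymbol\eta^{1/s})/\nu_t$. This function is differentiable, dominates $F$, and equals $F$ at the point. Every subgradient of $F$ there must thus equal $\nabla\tilde F$. Optimality in the two remaining blocks gives the first-order conditions in $\boldsymbol\eta$ and in $\boldsymbol\nu$. Since the feasible set is a product, they add up to the optimality condition for $F$. ∎

### A.3 Proof of Theorem 2

Consider Problem (1). Let $F$ be as above, and let $\mathcal P$ be the full-dimensional rational polytope of feasible $(\boldsymbol\eta,\boldsymbol\nu)$. We run the central-cut ellipsoid method [15, Ch. 3].

At a center outside the interior of $\mathcal P$, we cut with a facet. At an interior center $\boldsymbol\xi$, we solve the $T$ quadratic programs (5), obtain $b_t,\boldsymbol\beta_t$ from Lemma 1, and form

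$$\hat F(\boldsymbol\eta,\boldsymbol\nu)\triangleq\sum_tb_t\,\hat g\big(U_{\boldsymbol\beta_t}(\boldsymbol\eta)\big)^2/\nu_t.$$

Since $\hat g$ is positive, convex and decreasing, $\hat F$ is convex, as in Section A.2. Also, $\hat F\le F$ on $\mathcal P$, and $F(\boldsymbol\xi)\le\Gamma_{1/2,s}\hat F(\boldsymbol\xi)$. We cut with $\nabla\hat F(\boldsymbol\xi)$, where a zero gradient discards everything. Every feasible point $\boldsymbol\xi_1$ discarded by this cut satisfies

$$F(\boldsymbol\xi)\le\Gamma_{1/2,s}\hat F(\boldsymbol\xi)\le\Gamma_{1/2,s}\hat F(\boldsymbol\xi_1)\le\Gamma_{1/2,s}F(\boldsymbol\xi_1).$$

Let $\boldsymbol\xi^*$ be optimal. By (4) and monotonicity, $F\le(1-\delta)^{-2}F(\boldsymbol\xi^*)$ on the set $(1-\delta)\boldsymbol\xi^*+\delta\mathcal P$, whose volume is $\delta^{M+T}\operatorname{vol}(\mathcal P)$. After polynomially many steps the ellipsoid has smaller volume, so a gradient cut has discarded a point of this set. The best feasible center is then a $(1-\delta)^{-2}\Gamma_{1/2,s}$-approximation, and we rescale $\delta$.

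Numbers are rounded to polynomially many bits as in [15]. Rounding $\boldsymbol\eta^{1/s}$ is harmless by (4), since Lemma 1 still gives a global minorant at the rounded point. For Problem (2), the same argument applies to $F=\sum_tJ_t^p$ and $\hat F=\sum_tb_t^p\hat g(U_{\boldsymbol\beta_t})$. ∎

### A.4 Proof of Theorem 5

A Label Cover instance is a bipartite graph on $U\cup V$, with a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\delta$ of them [16, 17].

**Construction.** Take a complete binary tree of constant depth $L$. Attach to its nodes $z$ independent, uniformly random edges $e_z=(u_z,v_z)$, and write $\boldsymbol u=(u_z)_z$. Let $\mathcal F_z$ be the $\sigma$-field generated by $v_z$ and by the edges at all proper descendants of $z$. Write $\bar z$ for the parent of $z$ and $z'$ for its sibling. Then $\mathcal F_z\subseteq\mathcal F_{\bar z}$, and $\mathcal F_z$ is independent of $\mathcal F_{z'}$.

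Independently of the edges, let $h:\Sigma_V\to\{0,1/\mu\}$ have i.i.d. values of mean $1$. Also choose a random node $z$, by picking a uniform depth in $\{1,\dots,L\}$ and then a uniform node of that depth.

The rows of $\boldsymbol A$ are the outcomes $(z,\boldsymbol e,h)$, repeated in proportion to their probabilities. The columns are the pairs $(\boldsymbol u^0,\boldsymbol\sigma)$, where $\boldsymbol u^0$ is a value of $\boldsymbol u$ with probability $P(\boldsymbol u^0)>0$, and $\boldsymbol\sigma$ assigns a label in $\Sigma_U$ to each node. The corresponding entry is

$$\frac{E\big[\mathbf 1\{\boldsymbol u=\boldsymbol u^0\}\,h(\pi_{e_z}(\sigma_z))\ \big|\ \mathcal F_z,h\big]}{P(\boldsymbol u^0)}.$$

The matrix can be computed in polynomial time, and every column has average $1$.

Given a probability vector $\boldsymbol\theta$, let $\Theta(\boldsymbol\sigma)\triangleq\theta_{(\boldsymbol u,\boldsymbol\sigma)}/P(\boldsymbol u)$, and define

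$$X_z\triangleq E\Big[\sum_{\boldsymbol\sigma}\Theta(\boldsymbol\sigma)\Big|\mathcal F_z\Big],\qquad Y_z(\tau)\triangleq E\Big[\sum_{\boldsymbol\sigma:\,\pi_{e_z}(\sigma_z)=\tau}\Theta(\boldsymbol\sigma)\Big|\mathcal F_z\Big].$$

Then $EX_z=1$, $E[X_{\bar z}|\mathcal F_z]=X_z$ and $\sum_\tau Y_z(\tau)=X_z$. A random entry of $\boldsymbol{A\theta}$ equals $Y\triangleq\sum_\tau h(\tau)Y_z(\tau)$.

**Completeness.** Suppose that $\ell$ satisfies all edges. For each $\boldsymbol u^0$, put weight $P(\boldsymbol u^0)$ on the column with $\sigma_y=\ell(u^0_y)$ for all nodes $y$. Then $Y=h(\ell(v_z))$, which is the YES case.

**Soundness.** Suppose that every labeling satisfies at most a fraction $\delta$ of the edges. For a fixed non-root node $z$, let

$$d_z\triangleq E\frac{|X_{\bar z}-X_z|}{1+X_z}.$$

We use three facts, which are proved below.

- Fact 1: The mean of $d_z$ over the random node $z$ is at most $2/\sqrt L$.
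- Fact 2: $\Pr\{X_z>1+\epsilon/2\}\le10(d_z+d_{z'})/\epsilon$.
- Fact 3: $E[\mathbf 1\{X_z\le2\}\max_\tau Y_z(\tau)]\le2\delta+3d_z$.

Given $z$ and $\boldsymbol e$, the variable $Y$ has mean $X_z$ and variance at most $X_z\max_\tau Y_z(\tau)/\mu$. We apply Chebyshev's inequality on the event $X_z\le1+\epsilon/2$, and Fact 2 on its complement. With Facts 1 and 3, this gives

$$\Pr\{Y>1+\epsilon\}\le\frac{40}{\epsilon\sqrt L}+\frac8{\mu\epsilon^2}\Big(2\delta+\frac6{\sqrt L}\Big).$$

The right side is at most $\epsilon$ for large $L$ and small $\delta$. ∎

#### A.4.1 Proof of Fact 1

Note that $X_{\bar z}=0$ wherever $X_z=0$; all ratios below are taken to be $0$ there. Since $E[X_{\bar z}|\mathcal F_z]=X_z$,

$$\Delta_z\triangleq E\sqrt{X_z}-E\sqrt{X_{\bar z}}=E\frac{(\sqrt{X_{\bar z}}-\sqrt{X_z})^2}{2\sqrt{X_z}}.$$

By the Cauchy–Schwarz inequality,

$$d_z^2\le\Delta_z\,E\frac{2\sqrt{X_z}(\sqrt{X_{\bar z}}+\sqrt{X_z})^2}{(1+X_z)^2}\le\Delta_z\,E\frac{8X_z^{3/2}}{(1+X_z)^2}\le4\Delta_z.$$

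The parent of a uniform node of depth $j$ is a uniform node of depth $j-1$. Hence the level averages of $\Delta_z$ telescope. As $0\le E\sqrt{X_z}\le1$, the mean of $\Delta_z$ is at most $1/L$, and Jensen's inequality concludes. ∎

#### A.4.2 Proof of Fact 2

Let $\varphi(x)\triangleq x/(1+x)$. Since $|\varphi(x)-\varphi(y)|\le|x-y|/(1+x)$, comparing both siblings with their parent gives $E|\varphi(X_z)-\varphi(X_{z'})|\le d_z+d_{z'}$. The siblings are independent, and $E\varphi(X_{z'})\le\varphi(1)=1/2$ by concavity. Therefore

$$E\big(\varphi(X_z)-\tfrac12\big)_+\le d_z+d_{z'}.$$

If $X_z>1+\epsilon/2$, then $\varphi(X_z)-1/2>\epsilon/10$. The claim follows from Markov's inequality. ∎

#### A.4.3 Proof of Fact 3

Let $\tau^*$ be the first maximizer of $Y_z(\cdot)$. For $\xi\in\Sigma_U$, let $G(\xi)\triangleq E[\sum_{\boldsymbol\sigma:\sigma_z=\xi}\Theta(\boldsymbol\sigma)|\mathcal F_{\bar z}]$, so that $\sum_\xi G(\xi)=X_{\bar z}$. Define

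$$Z\triangleq\sum_{\xi:\,\pi_{e_z}(\xi)=\tau^*}G(\xi)/X_{\bar z}\in[0,1],$$

with $Z=0$ if $X_{\bar z}=0$.

Fix all edges other than $e_z$. Then $\tau^*$ depends only on $v_z$. Also, $G$ depends only on $u_z$, because $\Theta$ is a function of $\boldsymbol u$ and the edges are independent. Label $v_z$ by $\tau^*$, and label $u_z$ by a sample from $G/X_{\bar z}$ (arbitrarily if $X_{\bar z}=0$). This randomized labeling satisfies $e_z$ with probability at least $Z$. Hence $EZ\le\delta$.

Since $e_z$ and $\tau^*$ are $\mathcal F_{\bar z}$-measurable, $Y_z(\tau^*)=E[X_{\bar z}Z|\mathcal F_z]$. Consequently,

$$E[\mathbf 1\{X_z\le2\}Y_z(\tau^*)]\le2EZ+E[\mathbf 1\{X_z\le2\}|X_{\bar z}-X_z|]\le2\delta+3d_z.\qquad∎$$

### A.5 Proof of Theorem 4

Let $s=1$. With $\kappa=2p/S$, the line $1-\kappa x$ meets $g$ at $0$ and is tangent to $g$ at $u_+=(1+p)^{1/p}/2>1$. It lies below $g$ on $[1,\infty)$ by convexity, and on $[0,1]$ by concavity. Thus $\hat g(x)=1-\kappa x$ on $[0,u_+]$.

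The ratio $\psi(x)/(1-\kappa x)^{1/p}$ decreases on $[1,u_+]$. On $[0,1]$, its derivative has the sign of $2\kappa-p-\kappa(1-p)x$. It is therefore maximized at

$$x^*=\frac{4-S}{2(1-p)},$$

which lies in $(0,1)$ because $2(1+p)<S<4$. At this point,

$$1-\kappa x^*=\frac{S-4p}{(1-p)S},\qquad\psi(x^*)=\frac S4(1-\kappa x^*).$$

This gives the formula for $\Gamma_{p,1}$. For $p=1/2$, we get $S=27/8$, $u_+=9/8$, $x^*=5/8$, and $\Gamma_{1/2,1}=(11/16)/(22/27)^2=729/704$.

For the hardness, apply Lemma 3 to $\boldsymbol B=x\boldsymbol A$, where $\boldsymbol A$ comes from Theorem 5 and $x>0$ is rational. In the YES case, some $\boldsymbol\theta$ makes the average of $(J_t/2C)^p$ equal to $1-\mu+\mu g(x/\mu)$. In the NO case, monotonicity shows that this average is at least $(1-\epsilon)g((1+\epsilon)x)$ on all of $\Omega_1$.

As $x\to x^*$, $\mu\to x^*/u_+$ and $\epsilon\to0$, these two values tend to $\hat g(x^*)$ and $g(x^*)$. The gap for Problem (2) therefore tends to $\Gamma_{p,1}$. ∎

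### A.6 Proof of Theorem 3

Theorem 4 covers $s=1$, so assume $1<s<2-p$. We use the notation of Lemma 2.

There are constants $c_{\rm no}<c_{\rm yes}$ for which it is NP-hard to decide whether the maximum cut of a cubic graph contains at least a fraction $c_{\rm yes}$, or at most a fraction $c_{\rm no}$, of the edges [18]. By taking two disjoint copies, we may assume that the cut in the YES case has equal sides.

Let the graph have $n$ vertices, and introduce one kernel for each. Put $\bar u\triangleq(u_-+u_+)/2$ and $u_i\triangleq n\bar u\theta_i^s$. Then $\boldsymbol\theta\in\Omega_s$ means $\operatorname{avg}_iu_i\le\bar u$, and $u_i^{1/s}$ is linear in $\boldsymbol\theta$. Using Lemma 3, create

- $3W$ tasks with argument $u_i^{1/s}$ for each vertex $i$, where the integer $W$ is chosen below;
- two tasks with argument $(u_i^{1/s}+u_j^{1/s})/u_-^{1/s}$ for each edge $ij$.

Then $\sum_tJ_t^p$ is proportional to

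$$F(\boldsymbol u)\triangleq W\operatorname{avg}_ig(u_i)+\operatorname{avg}_{ij}h(u_i,u_j),\qquad h(u,v)\triangleq\psi\Big(\frac{u^{1/s}+v^{1/s}}{u_-^{1/s}}\Big)^p.$$

Choose $h_0$ and $\kappa_1>0$ so that $\tilde h(u,v)\triangleq h(u,v)-h_0+\kappa_1(u+v)/2$ vanishes at $(u_-,u_-)$ and at $(u_+,u_+)$. Since $\psi^p$ is strictly convex on $[1,\infty)$, we have $\Delta\triangleq-\tilde h(u_-,u_+)>0$.

Let $\zeta\triangleq\Delta(c_{\rm yes}-c_{\rm no})/2$, and let $[u]$ be the nearer of $u_-,u_+$ to $u$, with ties going to $u_-$. For a large enough constant $W$,

$$\tilde h(u,v)+\frac W2\big(\chi(u)+\chi(v)\big)\ge-\Delta\,\mathbf 1\{[u]\ne[v]\}-\zeta\qquad\text{for all }u,v\ge0.\tag{7}$$

Indeed, (7) holds near the four points of $\{u_-,u_+\}^2$ by continuity. Elsewhere, $\chi(u)+\chi(v)$ is bounded away from zero, and $\tilde h\ge-h_0$.

Let $\bar g\triangleq(g(u_-)+g(u_+))/2$ and $F_0\triangleq W\bar g+h_0-\kappa_1\bar u\le W+1$. In the YES case, assigning $u_-$ and $u_+$ to the two sides of the cut gives $F\le F_0-\Delta c_{\rm yes}$.

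In the NO case, we use the identity $g(u)=\bar g+\chi(u)+\kappa(\bar u-u)$ and average (7) over the edges. Since the graph is regular and $\operatorname{avg}_iu_i\le\bar u$, every feasible point satisfies

$$F\ge F_0-\Delta c_{\rm no}-\zeta=F_0-\Delta c_{\rm yes}+\zeta.$$

The ratio between the two cases is at least $1+\zeta/(W+1)$. By (4), rounding the coefficients to rationals changes it arbitrarily little. We may thus take

$$\gamma_{p,s}=1+\frac{\zeta}{2(W+1)}.\tag{8}$$

#### A.6.1 Proof of the Cubic Rate

Fix $p$, let $s\uparrow2-p$, and put $\omega\triangleq1-u_0\asymp2-p-s$. Implied constants depend only on $p$. By (6), $g''(u)/(u_0-u)\asymp1$ on $[1/2,1)\setminus\{u_0\}$. Also, $g''\asymp1$ on $(1,2]$.

**Upper bound.** We have $g'(u_\pm)=-\kappa$, so $g'(1)\le-\kappa\le g'(u_0)$. Moreover, $g'(u_0)-g'(1)\asymp\omega^2$. It follows that $u_0-u_-\lesssim\omega$, that $u_+-1\lesssim\omega^2$, and that $|\chi'|\lesssim\omega^2$ on $[u_-,u_+]$. Hence $u_+-u_-\asymp\omega$, and $\chi\lesssim\omega^3$ on this interval. This proves $\Gamma_{p,s}-1\lesssim\omega^3$.

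**Growth of $\chi$.** By Taylor's formula,

$$0\le\chi(1)=\int_{u_-}^1(1-u)g''(u)\,du.$$

The integral over $[u_-,u_0]$ is $O(\omega(u_0-u_-)^2)$. The integral over $[u_0,1]$ is negative, with magnitude $\asymp\omega^3$. Therefore $u_0-u_-\gtrsim\omega$.

With $d(u)\triangleq\min\{1,|u-[u]|\}$, we claim that

$$\chi(u)\gtrsim\omega\,d(u)^2\qquad\text{for all }u\ge0.\tag{9}$$

- On $[1/2,(u_-+u_0)/2]$ we have $g''\gtrsim\omega$, and $g''\ge0$ up to $u_0$. Integrating twice from $u_-$ gives $\chi(u)\gtrsim\omega(u-u_-)^2$ on $[1/2,u_0]$.
- On $[1,2]$, we have $\chi(u)\gtrsim(u-u_+)^2$.
- By the previous two cases, $\chi(u)\gtrsim\omega(u_+-u)^2$ at both ends of $[u_0,1]$. This extends to the whole interval, since the left side is concave there and the right side is convex.
- Outside $[1/2,2]$, monotonicity gives $\chi\ge\min\{\chi(1/2),\chi(2)\}\gtrsim\omega$.

**Lower bound.** On $[1/2,2]^2$, the argument of $\psi$ in $h$ is at least $1$. Thus $h$ is smooth there, with uniformly bounded first and second derivatives, and $h_0=O(1)$. The number $\Delta$ is a midpoint convexity gap of $(2x)^{-p}$, on an interval of length $\asymp\omega$ starting at $2$. Hence $\zeta\asymp\Delta\asymp\omega^2$.

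By Rolle's theorem and symmetry, $\nabla\tilde h$ vanishes at some point $(\xi,\xi)$ with $\xi\in(u_-,u_+)$. It is therefore $O(\omega)$ on $\{u_-,u_+\}^2$. Writing $D\triangleq d(u)+d(v)$, Taylor's formula gives

$$\tilde h(u,v)+\Delta\,\mathbf 1\{[u]\ne[v]\}\ge-O(\omega D+D^2)\ge-\zeta-O(D^2)$$

on $[1/2,2]^2$. The same bound holds outside this square, where $D\ge1/4$ and $\tilde h\ge-h_0$.

By (9), inequality (7) thus holds with $W=O(1/\omega)$. Taking $W\asymp1/\omega$ in (8) gives $\gamma_{p,s}-1\asymp\omega^3$. Finally, $\chi(u_0)\gtrsim\omega^3$ shows that $\Gamma_{p,s}-1\gtrsim\omega^3$. ∎

### A.7 Proof of Theorem 6

The function $\|\boldsymbol w_t\|_{\boldsymbol\theta}^2$ is jointly convex. So is the square of a nonnegative convex function divided by a positive variable, and so is the perspective of $l$. Hence $H_t$ and $H_t^2/\nu_t$ are convex.

The remaining claims follow once we show that, whenever $f_t(\boldsymbol w_t,\boldsymbol\theta)$ is finite,

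$$H_*^2\le f_t(\boldsymbol w_t,\boldsymbol\theta)\le\frac{729}{704}H_*^2,\qquad H_*\triangleq\min_{\rho>0}H_t(\rho\boldsymbol w_t,\rho,\boldsymbol\theta).\tag{10}$$

Write $f_t=R+\Lambda>0$, where $R=\frac12\|\boldsymbol w_t\|^2_{\boldsymbol\theta}$ and $\Lambda\ge0$ is the loss term. With $x\triangleq\frac{27}{16}\rho^2R$,

$$H_t(\rho\boldsymbol w_t,\rho,\boldsymbol\theta)=\frac{(1+x)^2}{4\rho}+\rho\Lambda.$$

This tends to infinity at both ends of $(0,\infty)$. At a minimizer, stationarity gives $\Lambda=(1+x)(1-3x)/(4\rho^2)$, so $0\le x\le1/3$. Substituting,

$$H_*=\frac{1-x^2}{2\rho},\qquad\frac{f_t}{H_*^2}=\frac{1+\frac{10}{27}x-3x^2}{(1-x^2)^2}.$$

Put $y\triangleq1-x^2$. The numerator equals $y^2+x(\frac{10}{27}-x-x^3)$, which is at least $y^2$ on $[0,1/3]$. It also equals

$$2y-\frac{704}{729}-\Big(x-\frac5{27}\Big)^2,$$

which is at most $\frac{729}{704}y^2$ by the AM–GM inequality. This proves (10). ∎

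### A.8 Proof of Theorem 7

Let $q^*\triangleq q/(q-1)$. Then $D_l(\tau)=\tau-\tau^{q^*}/q^*$ for $\tau\ge0$, and $D_l=-\infty$ otherwise.

Take a maximizer $\boldsymbol\alpha\ne\boldsymbol0$ of (5) at $\boldsymbol\theta_0$. Rescale it so that $\sum_i\alpha_i=C\sum_i(\alpha_i/C)^{q^*}$, and call this common value $b$. Restricting (5) to the ray through $\boldsymbol\alpha$ gives $J_t(\boldsymbol\theta)\ge b\,\psi_l(\boldsymbol\beta^\top\boldsymbol\theta)$, where $\beta_m=\boldsymbol\alpha^\top\boldsymbol Q_t^m\boldsymbol\alpha/b$, with equality at $\boldsymbol\theta_0$. Thus $J_t^p$ is convex whenever $\psi_l^p$ is.

The maximizer $\tau$ in the definition of $\psi_l(x)$ solves $\tau x+\tau^{q^*-1}=1$. Therefore

$$\psi_l=\frac{\tau^2x}2+\frac{q^*-1}{q^*}\tau^{q^*},\qquad\psi_l'=-\frac{\tau^2}2,\qquad\psi_l''=\frac{\tau^4}{\tau^2x+(q^*-1)\tau^{q^*}},$$

and

$$\frac{\psi_l\psi_l''}{(\psi_l')^2}=\frac{2\,\tau^2x+\frac4{q^*}(q^*-1)\tau^{q^*}}{\tau^2x+(q^*-1)\tau^{q^*}}.$$

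This ratio is a weighted average of $2$ and $4/q^*$, and it equals $4/q^*$ at $x=0$. The second derivative of $\psi_l^p$ has the sign of the ratio minus $(1-p)$. Hence $\psi_l^p$ is convex if $4/q^*\ge1-p$, that is, if $q\ge4/(3+p)$. For $p=1/2$ this reads $q\ge8/7$, and convexity of Problem (1) follows as in Section A.2.

If $q<4/(3+p)$, then $\psi_l^p$ is strictly concave on $[0,2x]$ for some rational $x>0$. Apply Theorem 5 with $\mu=1/2$, and Lemma 3 with $\boldsymbol B=x\boldsymbol A$. In the YES case, the average of $(J_t/2C)^p$ at the witness is $\frac12(\psi_l(0)^p+\psi_l(2x)^p)$. In the NO case, it is always at least $(1-\epsilon)\psi_l((1+\epsilon)x)^p$. For small $\epsilon$, the second value exceeds the first by a constant factor. ∎
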